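# Optimal Convergence Rates for Semiparametric ARX Ridgelet Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Racine and Swanson (2001) gave a convergence rate for ridgelet network estimators of a semiparametric nonlinear autoregression with exogenous variables (NLARX), and conjectured that a faster rate is available. We obtain faster rates on their function class when its smoothness $m$ is known and exceeds $(d+1)/2$, where $d$ is the number of nonparametric regressors. The estimator is a ridgelet sieve whose output weights are bounded scale by scale. The regressors are bounded, and the data are stationary and β-mixing with $\beta(j)=O(j^{-\xi})$, $\xi>1$. For the conditional mean (with a bounded response) and the conditional median (with a regular error density), the root mean squared error is of order
$$n^{-m/(2m+d)}+n^{-\lambda\xi/(2+2\lambda\xi)},$$
with an extra logarithm only if $\lambda\xi=2m/d$. Here $\lambda=1$ for an arbitrary regressor distribution. If the regressor density is bounded above and below on a cube and the parametric part is identified, then $\lambda=(2m-1)/d$, and the i.i.d. rate holds whenever $\xi>2m/(2m-1)$. We prove matching minimax lower bounds, for the first term with any lags and for the second with exogenous regressors.

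KEYWORDS: β-mixing; ridgelet networks; conditional mean and median regression; minimax rate; metric entropy; maximal coupling.

## 1 Introduction

Single hidden layer artificial neural networks (ANNs) are attractive for time series regression because they can accommodate many lags. Their theory covers approximation rates (e.g. Barron (1993), Makovoz (1996), and Siegel and Xu (2024)), estimation with independent data (e.g. Parhi and Nowak (2023) and Yang and Zhou (2024)), and sieve estimation with dependent data (e.g. Chen and Shen (1998) and Chen and White (1999)).

Chen, Racine and Swanson (2001, hereafter CRS) studied a semiparametric NLARX model with mixing exponent $\xi>2$. For its conditional mean and median they stated the rate
$$O_p\big([n/\log n]^{-(d+3)/(4d+8)}\big).$$
Their ridgelet function class is indexed by an integer smoothness $m\ge[d/2]+1$, but this rate does not improve with $m$. CRS suspected that ridgelet networks can do better, and left the optimal rate open.

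We answer this question for $m>(d+1)/2$, using their activation functions with a different constraint on the weights. Under their mixing condition our rate is faster by a power of $n$ for every integer $m$ in this range. If the regressor density is bounded above and below and the parametric part is identified, our rate is $n^{-m/(2m+d)}$ as soon as $\xi>2m/(2m-1)$. This threshold is below 2, does not depend on $d$, and cannot in general be lowered. For example, with $d=2$ and $m=4$ the exponent rises from $5/16$ to $2/5$, and $\xi>8/7$ suffices. The only value allowed by CRS that our upper bounds omit is $m=(d+1)/2$ with $d$ odd. There, for $d\ge3$, no estimator attains their stated rate uniformly over the class.

The exponent $m/(2m+d)$ has appeared before for ridge function classes. Candès (2003) obtained it, up to logarithms, by ridgelet thresholding in Gaussian white noise. Parhi and Nowak (2023) and Yang and Zhou (2024) obtained it, up to logarithms, for ReLU networks with independent errors; this corresponds to $m=(d+3)/2$. Siegel and Xu (2024) found the underlying entropy and approximation rates for powers of the ReLU under Lebesgue measure. For polynomially mixing data, Deb and Mukherjee (2024) give general bracketing bounds, whose $L_2$ localization uses ρ-mixing as well. To our knowledge, the rates without logarithms under arbitrary designs, and their exact dependence on $\xi$, are new for ridgelet classes.

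Our proofs borrow several devices. Multiscale nets of half-spaces were used by Matoušek (1996) and Siegel (2023). The dyadic use of maximal coupling is due to Rio (1998). We localize that coupling argument, which leaves independent clusters of observations of various sizes. The threshold $2m/(2m-1)$ comes from splitting the network into a piecewise polynomial and a remainder, at a resolution that depends on the cluster size.

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds, and Section 4 concludes. Proofs are collected in Appendix A.

## 2 Semiparametric ridgelet NLARX models

### 2.1 Semiparametric nonlinear ARX models

Let
$$Y_t=\phi(Z_{1,t},b_0)+\eta_0(Z_{2,t})+e_t\equiv\theta_0(Z_t)+e_t,\tag{1}$$
where $Z_{i,t}=(Y_{t-1},\dots,Y_{t-p_i},X_t,\dots,X_{t-q_i+1})$ and $Z_t$ collects all regressors. We allow $p_i=0$. The function $\phi$ is known, and $Z_{2,t}$ has dimension $d$. We observe $W_t=(Y_t,Z_t)$ for $t=1,\dots,n$, with $n\ge3$, and write $\|\theta\|^2=E[\theta(Z_t)^2]$. Let $C_0\ge1$ be a fixed constant.

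**Assumption A.1:** (i) $b_0$ lies in a compact subset $A$ of a Euclidean space. For $b,\bar b\in A$ and $z$ in the support of $Z_{1,t}$, $|\phi(z,b)|\le C_0$ and $|\phi(z,b)-\phi(z,\bar b)|\le C_0|b-\bar b|$. (ii) The support $\mathcal X$ of $Z_{2,t}$ lies in $B=\{x\in\mathbb R^d:|x|\le C_0\}$.

**Assumption A.2:** $\{W_t\}$ is strictly stationary, and $\beta(j)\le\beta_0j^{-\xi}$ for all $j\ge1$ and some $\xi>1$.

Here $\beta(j)$ is the total variation distance between the joint law of $(W_t)_{t\le0}$ and $(W_t)_{t\ge j}$ and the product of their laws. If $\{Y_t,X_t\}$ satisfies such a bound, so does $\{W_t\}$, with a larger $\beta_0$.

### 2.2 Semiparametric ridgelet sieve estimation

For $\eta\in L_1(\mathbb R^d)$ and a unit vector $u$, let $R_u\eta(\tau)$ be the integral of $\eta$ over the hyperplane $u'x=\tau$. Put
$$s=m+(d-1)/2,\qquad \kappa=m-(d+1)/2.$$
Let $D^m$ be the set of continuous $\eta\in L_1(\mathbb R^d)$ with
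$$\operatorname{Ave}_{|u|=1}\|R_u\eta\|_{W_1^s(\mathbb R)}\le c_0.\tag{2}$$
The index $m$ may be real, and $W_1^s$ is the Sobolev–Slobodeckij space when $s$ is not an integer. The ridgelet class of CRS consists of functions that satisfy (2) and vanish off $\mathcal X$. When $\kappa>0$, continuity only selects a version of $\eta$ (see Lemma A.3).

Let $\psi$ be a real Schwartz function whose Fourier transform $\tilde\psi$ has no zero on $1/2\le|\omega|\le2$. Every derivative of the Gaussian density qualifies, and these are the ridge functions that CRS use. Define the *level* $\ell(a)$ of a scale $a>0$ as the smallest integer $\ell\ge0$ with $2^{-\ell}\le a$. Our sieve is
$$D_n=\Big\{\eta(x)=\sum_{j=1}^{r_n}\alpha_j\psi\Big(\frac{u_j'x-\tau_j}{a_j}\Big):\ \sum_{j:\,\ell(a_j)=\ell}|\alpha_j|\le\Delta2^{-\ell\kappa}\ \text{ for all }\ell\ge0\Big\},\tag{3}$$
where $|u_j|=1$, $\tau_j\in\mathbb R$ and $a_j>0$. It differs from the sieve of CRS in having one budget per level and unrestricted locations.

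Let $\Theta_n=\{\phi(\cdot,b)+\eta:b\in A,\ \eta\in D_n\}$ and $L_n(\theta)=n^{-1}\sum_tl(\theta,W_t)$. For the conditional mean we use
$$l(\theta,W_t)=-\tfrac12[Y_t-\theta(Z_t)]^2,\tag{4}$$
and for the conditional median
$$l(\theta,W_t)=-\tfrac12|Y_t-\theta(Z_t)|.\tag{5}$$
The estimator $\hat\theta_n$ is any measurable element of $\Theta_n$ with $L_n(\hat\theta_n)\ge\sup_{\Theta_n}L_n-1/n$.

## 3 Convergence rates

We treat the mean first, then the median, and then the lower bounds. Put $\lambda_*=(2m-1)/d$ and
$$\delta_n(\lambda)=\begin{cases}n^{-m/(2m+d)}+n^{-\lambda\xi/(2+2\lambda\xi)},&\lambda\xi\ne2m/d,\\[2pt] n^{-m/(2m+d)}\log n,&\lambda\xi=2m/d.\end{cases}$$
Positive constants $C,c$ may depend on $d,m,\psi,c_0,\Delta,A,C_0,\beta_0$ and $\xi$. They do not depend on $n$, on $r_n$, or otherwise on the process.

### 3.1 Conditional mean regression

**Assumption A.3:** $E[e_t|Z_t]=0$ and $|Y_t|\le C_0$.

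Boundedness of $Y_t$ already holds in CRS, where $Z_{2,t}$ contains $Y_{t-1}$ and has compact support. The next assumption is needed only for the sharper of our two rates.

**Assumption A.4:** (i) $\mathcal X$ is a cube, on which $Z_{2,t}$ has a density between $1/C_0$ and $C_0$. (ii) For $b,\bar b\in A$,
$$E\operatorname{Var}\big[\phi(Z_{1,t},b)-\phi(Z_{1,t},\bar b)\,\big|\,Z_{2,t}\big]\ge|b-\bar b|^2/C_0.$$

**Proposition 1.** *Suppose that (1) and Assumptions A.1, A.2 and A.3 hold, and that $\eta_0\in D^m$ with $m>(d+1)/2$. Let $r_n\ge n^{d/(2m+d)}$ and $\Delta\ge\Delta_0$, where $\Delta_0$ depends only on $c_0,\psi,m,d$. Let $\hat\theta_n$ use the criterion (4).*

*(i) Then $E\|\hat\theta_n-\theta_0\|\le C\delta_n(1)$.*

*(ii) If Assumption A.4 also holds, then $E\|\hat\theta_n-\theta_0\|\le C\delta_n(\lambda_*)$.*

The rate is thus $n^{-m/(2m+d)}$ when $\xi>2m/d$ in case (i), and when $\xi>2m/(2m-1)$ in case (ii). There is no upper limit on the number of hidden units.

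Part (i) already improves on the rate in Proposition 3 of CRS. An integer $m>(d+1)/2$ is at least $d/2+1$, so for $\xi>2$,
$$\frac m{2m+d}\ge\frac{d+2}{4d+4}>\frac{d+3}{4d+8},\qquad\frac{\xi}{2+2\xi}>\frac13\ge\frac{d+3}{4d+8}.$$

### 3.2 Conditional median regression

**Assumption A.3':** $P[e_t\le0|Z_t]=1/2$, and on $[-1/C_0,1/C_0]$ the conditional law of $e_t$ given $Z_t$ has a density between $1/C_0$ and $C_0$.

This follows from the corresponding assumption of CRS. It requires no moment of $e_t$.

**Proposition 2.** *Both parts of Proposition 1 hold with Assumption A.3' in place of A.3 and the criterion (5) in place of (4).*

### 3.3 Lower bounds

Take $\phi\equiv0$, $A$ a single point, $Z_t=Z_{2,t}$ and $\mathcal X=[-1,1]^d$. Fix $c_0>0$ and $\xi>1$, and let $C_0$ and $\beta_0$ be sufficiently large. Let $\mathcal P$ be the set of processes that satisfy (1), A.1, A.2, A.3 and A.3' with some $\eta_0\in D^m$ vanishing off $\mathcal X$. Let $\mathcal P_*\subset\mathcal P$ contain those that also satisfy A.4. Write
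$$\mathcal R_n(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}E\|\hat\theta-\theta_0\|,$$
where the infimum is over all estimators.

**Proposition 3.** *The following hold for all large $n$.*

*(i) For any fixed lags and any $m\ge1$, $\mathcal R_n(\mathcal P)\ge\mathcal R_n(\mathcal P_*)\ge cn^{-m/(2m+d)}$.*

*(ii) If $Z_t=X_t$ and $m>(d+1)/2$, then*
$$\mathcal R_n(\mathcal P)\ge cn^{-\xi/(2+2\xi)},\qquad\mathcal R_n(\mathcal P_*)\ge cn^{-\lambda_*\xi/(2+2\lambda_*\xi)}.$$

Under their assumptions, Propositions 1 and 2 therefore cannot be improved, except possibly for the logarithm at $\lambda\xi=2m/d$. At $m=(d+1)/2$, part (i) gives the exponent $(d+1)/(4d+2)$. For $d>1$ this is smaller than the exponent $(d+3)/(4d+8)$ of CRS.

### 3.4 Comparison with other sieve estimators

The rate $n^{-m/(2m+d)}$ is also that of Stone (1982), which Chen and Shen (1998) obtained with linear sieves on classical smoothness classes. Those results do not cover $D^m$. This class contains bumps of width $h$ and height of order $h^\kappa$, whose $W_2^m$ norms grow like $h^{-1/2}$. The same bumps produce the threshold $2m/(2m-1)$.

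CRS expected the improvement to come from the vanishing moments of the ridge function. These turn out not to be needed. For instance, one may take $\psi(v)=\sigma(v+1)-\sigma(v-1)$ with $\sigma$ logistic, since then $\tilde\psi(\omega)=2\pi\sin\omega/\sinh(\pi\omega)$. Propositions 1 and 2 therefore also cover logistic networks with paired units.

The method applies to powers of the ReLU as well. Let $\mathcal F_k$ be the set of functions on $B$ of the form
$$P(x)+\int(u'x-\tau)_+^k\,\nu(du,d\tau),\qquad\sup_B|P|+\|\nu\|\le1.$$
Here $P$ is a polynomial of degree at most $k$, and $\nu$ is a signed measure on $\{|u|=1,\ |\tau|\le C_0\}$ with total variation norm $\|\nu\|$. We put $v_+^0=1\{v>0\}$.

**Proposition 4.** *Let $k\ge1$ be an integer, $m=k+(d+1)/2$ and $\eta_0\in\Delta\mathcal F_k$. Replace $D_n$ by the members of $\Delta\mathcal F_k$ for which $\nu$ is supported on at most $r_n$ points, where $r_n\ge n^{d/(2m+d)}$. Suppose (1), A.1 and A.2, together with A.3 for the criterion (4) or A.3' for (5). Then $E\|\hat\theta_n-\theta_0\|\le C\delta_n(1)$.*

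For $k=1$ and bounded i.i.d. data this is $n^{-(d+3)/(4d+6)}$, the rate of Parhi and Nowak (2023) and Yang and Zhou (2024) without the logarithmic factor.

## 4 Conclusions

For $m>(d+1)/2$, a ridgelet sieve with one budget per scale estimates the conditional mean and median at the rate $n^{-m/(2m+d)}$ once $\xi$ exceeds a threshold. The threshold is $2m/d$ for arbitrary bounded regressors and $2m/(2m-1)$ under Assumption A.4. For $\xi$ between 1 and the threshold we have also found the exact worst-case rate.

Several questions remain. Our estimator needs $m$ and a bound on $c_0$, and it would be useful to choose them from the data. We do not know whether the logarithm at the threshold is necessary, or whether Proposition 3(ii) persists when lags of $Y_t$ are among the regressors. We have not addressed the sigmoid and radial basis function classes of CRS.

## References

[1] Ball, K. and A. Pajor (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, Cambridge University Press, 25-32.

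[2] Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proceedings of STOC 2019*.

[3] Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, **39**, 930-945.

[4] Beck, J. and T. Fiala (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, **3**, 1-8.

[5] Candès, E. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, **6**, 197-218.

[6] Candès, E. (2003). Ridgelets: estimating with ridge functions. *Annals of Statistics*, **31**, 1561-1599.

[7] Chen, X., J. Racine and N.R. Swanson (2001). Semiparametric ARX neural network models with an application to forecasting inflation. *IEEE Trans. Neural Networks*, **12**, 674-683.

[8] Chen, X. and X. Shen (1998). Sieve extremum estimates for weakly dependent data. *Econometrica*, **66**, 289-314.

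[9] Chen, X. and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Inform. Theory*, **45**, 682-691.

[10] Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[11] Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. verw. Gebiete*, **46**, 193-204.

[12] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combinatorial Theory A*, **69**, 217-232.

[13] Makovoz, Y. (1996). Random approximants and neural networks. *J. Approximation Theory*, **85**, 98-109.

[14] Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, **177**, 55-73.

[15] Matoušek, J. (1999). *Geometric Discrepancy.* Springer, Berlin.

[16] Parhi, R. and R.D. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory*, **69**, 1125-1140.

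[17] Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probability Theory and Related Fields*, **111**, 585-608.

[18] Siegel, J.W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[19] Siegel, J.W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, **24**, 481-537.

[20] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, **10**, 1040-1053.

[21] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[22] van der Vaart, A. and J.A. Wellner (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, **5**, 192-203.

[23] Yang, Y. and D.-X. Zhou (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Machine Learning Research*, **25**. arXiv:2306.08321.

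## A Proofs

Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm, $\mathcal N(\epsilon,\mathcal F,Q)$ for the covering number in this norm, and aco for the absolutely convex hull. Put
$$\rho=\frac dm,\qquad\rho_0=\frac{2d}{d+1},\qquad\gamma_k=\frac{2k+1}{2d}.$$
For $m>(d+1)/2$ we have $\rho<\rho_0<2$. Besides textbook inequalities, we use three published results.

* **(T1)** For every probability measure $\mu$ on $\mathbb R^d$ and $0<\epsilon\le1$, the half-spaces have an $\epsilon$-net of size at most $C_d\epsilon^{-d}$ in the distance $\mu(H\triangle H')$. This is Haussler's (1995) packing lemma for shatter functions of order $n^d$ (Matoušek (1999), Lemma 5.14). It passes from finite sets to general $\mu$ by sampling.
* **(T2)** If $\|v_i\|\le i^{-\gamma}$ in a Hilbert space, with $\gamma>0$, then for every $N\ge1$ the set $\operatorname{aco}\{v_i\}$ is covered by $2^N$ balls of radius $C_\gamma N^{-1/2-\gamma}$ (Ball and Pajor (1990)).
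* **(T3)** Two random sequences with values in Polish spaces can be coupled so that, for every $j$, the probability that they differ at some index $\ge j$ equals the total variation distance between the laws of their tails from $j$ on (Goldstein (1979)).

### A.1 Approximation and entropy

The first lemma replaces the covering radius in Makovoz (1996) by the distance to a subspace. Its proof is a form of iterated rounding (Beck and Fiala (1981), Bansal (2019)).

**Lemma A.1.** *Let every element of a subset $\mathcal A$ of a Hilbert space lie within $\epsilon>0$ of a subspace of dimension at most $N$, where $N\ge1$. Then every $f$ in the closure of $\operatorname{aco}\mathcal A$ is at distance at most $2\epsilon/\sqrt N$ from the set of sums $\sum_{i\le4N}\alpha_ig_i$ with $g_i\in\mathcal A$ and $\sum|\alpha_i|\le1$.*

**Proof.** It suffices to treat a finite convex combination $f=\sum\alpha_i^0g_i$ with $g_i\in\pm\mathcal A$. By repeating terms we may assume $\alpha_i^0\le1/N$. Write $g_i=g_i'+v_i$, with $g_i'$ in the subspace and $\|v_i\|\le\epsilon$. Let $\alpha$ minimize
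$$\Phi(\alpha)=\Big\|\sum(\alpha_i-\alpha_i^0)v_i\Big\|^2-3\epsilon^2\sum\alpha_i^2$$
subject to $0\le\alpha_i\le1/N$, $\sum\alpha_i=1$ and $\sum(\alpha_i-\alpha_i^0)g_i'=0$.

Suppose that $J\ge2N+2$ coordinates lie strictly between $0$ and $1/N$. The directions supported on them that preserve the equality constraints form a space of dimension at least $J/2$. The form $y\mapsto\|\sum y_iv_i\|^2$ on these coordinates has trace at most $J\epsilon^2$, so it is at most $2\epsilon^2$ at some unit vector of that space. Along this direction $\Phi$ is strictly concave, contradicting minimality.

At most $N$ coordinates equal $1/N$, so $\alpha$ has at most $3N+1$ nonzero coordinates. Since $\Phi(\alpha)\le\Phi(\alpha^0)\le0$, the squared error is at most $3\epsilon^2\sum\alpha_i^2\le3\epsilon^2/N$. □

**Lemma A.2.** *Let $k\ge0$ and $N\ge1$ be integers, and let $Q$ be any probability measure on $B$. The following hold in $L_2(Q)$, with $C=C(d,k,C_0)$.*

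*(a) All of $\mathcal F_k$ lies within $CN^{-\gamma_k}$ of a subspace of dimension at most $N$.*

*(b) $\mathcal F_k$ is covered by $4^N$ balls of radius $CN^{-1/2-\gamma_k}$.*

**Proof.** Write $\gamma=\gamma_k$. Let $\mu$ be the average of $Q$ and the uniform distribution on $2B$. Let $H=\{x:u'x>\tau\}$ with $|\tau|\le C_0$. For any half-space $H'$,
$$|u'x-\tau|\le C\mu(H\triangle H')\qquad\text{for }x\in B\cap(H\triangle H').\tag{6}$$
To see this, consider the slab $\{y:|y-x|\le C_0,\ |u'(y-x)|<|u'x-\tau|\}\subset2B$. It lies on the same side of $\partial H$ as $x$. It is symmetric about $x$, so at least half of it lies on the same side of $\partial H'$ as $x$. That half belongs to $H\triangle H'$ and has volume at least $c|u'x-\tau|$.

For each $j\ge0$, take by (T1) a $2^{-j}$-net of at most $C2^{jd}$ half-spaces. For $j\ge1$, give each member a parent in the preceding net at distance at most $2^{1-j}$. For large $J$, choose $H_J$ in the $J$th net within $2^{-J}$ of $H$, and let $H_{J-1},\dots,H_0$ be its ancestors. Then $\mu(H\triangle H_j)\le2^{1-j}$. With $P(x)=(u'x-\tau)^k$, (6) gives
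$$\|P(1_H-1_{H_j})\|_Q\le C2^{-j(k+1/2)}=C2^{-jd\gamma}.$$

Thus $P1_H$ is approximated arbitrarily well by $P1_{H_0}+\sum_{j=1}^JP(1_{H_j}-1_{H_{j-1}})$. The $j$th term has norm at most $C2^{-jd\gamma}$. It lies in a space of bounded dimension determined by $H_j$, namely the polynomials of degree at most $k$ multiplied by $1_{H_j}-1_{H_{j-1}}$. Let $U_j$ be the union of orthonormal bases of these spaces, and add a basis of the polynomials to $U_0$. Then $U_j$ consists of at most $C2^{jd}$ unit vectors, and $\mathcal F_k$ lies in the closure of
$$C\sum_{j\ge0}2^{-jd\gamma}\operatorname{aco}U_j.$$

For (a), take the span of $U_0,\dots,U_L$, with $L$ as large as their total cardinality permits. For bounded $N$ the zero subspace suffices.

For (b), let $2^{Ld}\le N<2^{(L+1)d}$. The sums over $j\le L$ and $j>L$ lie in the closures of
$$CN^{\gamma/2}\operatorname{aco}\bigcup_j2^{-3jd\gamma/2}U_j\qquad\text{and}\qquad CN^{-\gamma/2}\operatorname{aco}\bigcup_j2^{-jd\gamma/2}U_j.$$
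These unions are sequences with norms at most $Ci^{-3\gamma/2}$ and $Ci^{-\gamma/2}$. Apply (T2) to each. □

When $\mathcal X$ is a cube and $0<a\le1$, divide it into $\lceil1/a\rceil^d$ equal cells. Let $\Pi_a$ be the $L_2(dx)$ projection onto the functions that are polynomials of degree less than $\lceil m\rceil$ on each cell.

**Lemma A.3.** *Let $\kappa>0$, and let $Q$ be any probability measure on $\mathcal X$.*

*(a) $D_n$ is bounded by $C$, and $\log\mathcal N(\epsilon,D_n,Q)\le C\epsilon^{-\rho}$.*

*(b) If $\mathcal X$ is a cube, the class $(I-\Pi_a)D_n$ is bounded by $Ca^\kappa$, and $\log\mathcal N(\epsilon,(I-\Pi_a)D_n,Q)\le C(a^\kappa/\epsilon)^{\rho_0}$.*

*(c) Every $\eta\in L_1(\mathbb R^d)$ satisfying (2) has a continuous version bounded by $C$. If $\Delta\ge\Delta_0$, this version is within $Cr_n^{-m/d}$ of $D_n$ in $L_2(Q)$.*

**Proof.** Let $\mathcal A_\ell$ be the set of hidden units of level $\ell$. The profile $f(v)=\psi((v-\tau)/a)$ of such a unit satisfies $|f^{(i)}|\le C2^{\ell i}$ and $\int|f^{(i+1)}|\le C2^{\ell i}$. Taylor's formula at $-C_0$, with integral remainder, gives
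$$\mathcal A_\ell\subset C2^{\ell i}\mathcal F_i\qquad\text{for each fixed integer }i\ge0.\tag{7}$$
Put $k=\lceil m\rceil$, so that $k>\kappa$ and $k>d/2$.

(a) Boundedness follows from $\sum_\ell2^{-\ell\kappa}<\infty$. Splitting the levels at $L$ and using (7), we get
$$D_n\subset C2^{L(k-\kappa)}\mathcal F_k+C2^{-L\kappa}\mathcal F_0.$$
With $N=2^{Ld}$, Lemma A.2(b) covers this set by $16^N$ balls of radius $CN^{-m/d}$.

(b) Write $\eta=f+g$, where $f$ contains the levels with $2^\ell\le1/a$. Apply (7) with $i=0$ to $\psi$ and to $\psi^{(k)}$. This shows that $g$, and $a^k\partial^\nu f$ for every multi-index $|\nu|=k$, lie in $Ca^\kappa\mathcal F_0$.

On each cell, equivalence of norms on polynomials and the Bramble–Hilbert lemma give
$$\sup|\Pi_ag|\le C(\operatorname{ave}g^2)^{1/2},\qquad\sup|f-\Pi_af|\le Ca^k\sum_{|\nu|=k}(\operatorname{ave}|\partial^\nu f|^2)^{1/2}.$$
Let $\bar Q$ spread the $Q$-mass of each cell uniformly over that cell. Then
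$$\|(I-\Pi_a)(f+g)\|_Q\le\|g\|_Q+C\|g\|_{\bar Q}+C\sum_{|\nu|=k}\|a^k\partial^\nu f\|_{\bar Q}.$$
Point masses $Q$ give the uniform bound. Applied to differences of networks, the inequality reduces the covering problem to boundedly many copies of $Ca^\kappa\mathcal F_0$ in $L_2((Q+\bar Q)/2)$. Lemma A.2(b) applies, and $1/2+\gamma_0=1/\rho_0$.

(c) We use a dyadic version of the ridgelet reproducing formula of Candès (1999). Take an even smooth $\chi$ supported in $1/2\le|\omega|\le2$, with $\sum_{\ell\in\mathbb Z}\chi(2^{-\ell}\omega)=1$ for $\omega\ne0$. Let $\eta_\ell$ have Fourier transform $\chi(2^{-\ell}|\cdot|)\tilde\eta$. Let $\psi^\circ$ be the real Schwartz function with Fourier transform $|\omega|^{d-1}\chi(\omega)/\tilde\psi(\omega)$, and put $\psi^\circ_\ell=2^\ell\psi^\circ(2^\ell\cdot)$. The Fourier transform of $R_u\eta$ is $\tilde\eta(\omega u)$, so inversion in polar coordinates yields
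$$\eta_\ell(x)=c_d\,2^{\ell d}\operatorname{Ave}_u\int(\psi_\ell^\circ*R_u\eta)(\tau)\,\psi\big(2^\ell(u'x-\tau)\big)\,d\tau.$$

Young's inequality and the embedding $W_1^s\subset B^s_{1,\infty}$ give $\|\psi_\ell^\circ*g\|_1\le C\min(1,2^{-\ell s})\|g\|_{W_1^s}$. Since $s-d=\kappa$, the mixture above has total weight at most $Cc_0\min(2^{\ell d},2^{-\ell\kappa})$. Hence $\sum_\ell\eta_\ell$ converges uniformly. Its sum is $\eta$ almost everywhere, because a partial sum is the difference of two mollifications of $\eta$, one tending to $\eta$ in $L_1$ and the other to zero uniformly.

Merge the terms with $\ell\le0$. For $\Delta\ge\Delta_0$ we obtain $\eta=\sum_{\ell\ge0}f_\ell$, with $f_\ell$ in the closure of $\Delta2^{-\ell\kappa}\operatorname{aco}\mathcal A_\ell$. Let $2^{Ld}\le r_n<2^{(L+1)d}$, and allot at most $N_\ell=r_n/[4(1+|\ell-L|)^2]$ units to level $\ell$. These numbers sum to less than $r_n$. By (7) and Lemmas A.1 and A.2(a), $f_\ell$ can be approximated within its own budget with error at most
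$$C2^{\ell(i-\kappa)}N_\ell^{-1/2-\gamma_i},\qquad i\in\{0,k\}.$$
If $N_\ell<4$, the zero function achieves this. Take $i=k$ for $\ell\le L$ and $i=0$ for $\ell>L$. The total error is at most
$$Cr_n^{-m/d}\sum_\ell2^{-|\ell-L|\min(\kappa,k-\kappa)}(1+|\ell-L|)^{1+2\gamma_k}\le Cr_n^{-m/d}.\qquad\square$$

### A.2 Independent clusters

Consider $n'$ i.i.d. clusters. Cluster $i$ consists of an indicator $I_i$ with $EI_i\le w\le1$ and of variables $W_{i1},\dots,W_{iJ}$, each distributed as $W_t$. Dependence within a cluster is arbitrary. With independent standard normal $\varepsilon_{it}$, put
$$\Gamma(\mathcal H)=J^{-1/2}E\sup_{h\in\mathcal H}\Big|\sum_iI_i\sum_t\varepsilon_{it}h(Z_{it})\Big|.$$

Suppose that $0\in\mathcal H$. Let $S_i(h)=I_i\sum_tf_t(h(Z_{it}),W_{it})$, where each $f_t$ is 1-Lipschitz in its first argument and vanishes when that argument is zero. Then
$$E\sup_{h\in\mathcal H}\Big|\sum_i[S_i(h)-ES_i(h)]\Big|\le CJ\,\Gamma(\mathcal H).\tag{8}$$
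To obtain this, symmetrize with one Gaussian multiplier per cluster. Then apply the Sudakov–Fernique inequality conditionally on the clusters, using $[S_i(h)-S_i(\bar h)]^2\le JI_i\sum_t(h-\bar h)^2(Z_{it})$.

Define
$$\vartheta=\frac{\rho}{2+\rho}<\frac12,\qquad\Omega(x,N)=x^{1/2}N^{1/2}+x^\vartheta N^{1-\vartheta}.$$
The next lemma adapts to clusters the argument of van der Vaart and Wellner (2011).

**Lemma A.4.** *Let $0\in\mathcal H$, and let $|h|\le M\le C$ and $\|h\|\le C\delta$ on $\mathcal H$. Suppose that $\log\mathcal N(\epsilon,\mathcal H,Q)\le C(M/\epsilon)^\varrho$ for all $\epsilon>0$ and all probability measures $Q$, where $\varrho\in\{\rho,\rho_0\}$. Then*
$$\Gamma(\mathcal H)\le CM\sqrt{n'w}\qquad\text{and}\qquad\Gamma(\mathcal H)\le C\,\Omega\big(n'\delta^2,(M^2w/\delta^2)^{\varrho/2}\big).$$

**Proof.** Let $\hat\mu$ put mass $I_i/J$ at each $Z_{it}$. Its total mass $|\hat\mu|$ has mean at most $n'w$. Put $\hat\sigma^2=\sup_h\int h^2d\hat\mu$. Dudley's entropy bound and Hölder's inequality give
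$$\Gamma\le CE\big[(M^2|\hat\mu|)^{\varrho/4}\hat\sigma^{1-\varrho/2}\big]\le C(M^2n'w)^{\varrho/4}(E\hat\sigma^2)^{(2-\varrho)/4}.$$
The first claim follows from $\hat\sigma^2\le M^2|\hat\mu|$.

Applying (8) to the map $v\mapsto v^2/(2M)$ on $[-M,M]$ gives $E\hat\sigma^2\le Cn'\delta^2+CM\Gamma$. Put $x=n'\delta^2$, $N=(M^2w/\delta^2)^{\varrho/2}$ and $\vartheta'=\varrho/(2+\varrho)$. According to which of the two terms is larger, either $\Gamma\le C(xN)^{1/2}$ or
$$\Gamma\le CM(n'w)^{\vartheta'}=CM^{1-2\vartheta'}x^{\vartheta'}N^{1-\vartheta'}.$$
Since $\vartheta\le\vartheta'<1/2$, both bounds are at most $C\Omega(x,N)$. □

Fix $\theta^*=\phi(\cdot,b^*)+\eta^*\in\Theta_n$, and let $M_0$ be a constant such that $|\theta|\le M_0/2$ on every $\Theta_n$. For $0<\delta\le1$ put
$$\mathcal H_\delta=\{\theta-\theta^*:\theta\in\Theta_n,\ \|\theta-\theta^*\|\le M_0\delta\}.$$
From now on $\lambda=1$, or else Assumption A.4 holds and $\lambda=\lambda_*$.

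**Lemma A.5.** *With $y=w\delta^{-2/\lambda}$,*
$$\Gamma(\mathcal H_\delta)\le C\,\Omega\big(n'\delta^2,\min\{y,\,y^{\lambda\rho/2}\}\big).$$

**Proof.** Let $\lambda=1$. By A.1(i) and Lemma A.3(a), $\log\mathcal N(\epsilon,\mathcal H_\delta,Q)\le C\epsilon^{-\rho}$. The two bounds of Lemma A.4 give the claim.

Now let $\lambda=\lambda_*$. For $h=\theta-\theta^*\in\mathcal H_\delta$, A.4(ii) gives
$$|b-b^*|^2\le C_0E\operatorname{Var}[h|Z_{2,t}]\le C\delta^2.$$
Hence $\|\eta-\eta^*\|\le C\delta$. By A.4(i), this norm is equivalent to the $L_2(dx)$ norm on $\mathcal X$. For any $0<a\le1$, write
$$h=[\phi(\cdot,b)-\phi(\cdot,b^*)]+\Pi_a(\eta-\eta^*)+(I-\Pi_a)(\eta-\eta^*).$$
We bound $\Gamma$ for the three parts separately.

The first part contributes at most $C\delta\sqrt{n'w}$, by Lemma A.4 with $M=C\delta$.

The second lies in a ball of radius $C\delta$ in the range of $\Pi_a$. An $L_2(dx)$-orthonormal basis of this range satisfies $\sum_jv_j(x)^2\le Ca^{-d}$. By the Cauchy–Schwarz inequality, this part contributes at most $C\delta\sqrt{n'wa^{-d}}$.

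By Lemma A.3(b), the third part satisfies the conditions of Lemma A.4 with $M=Ca^\kappa$ and $\varrho=\rho_0$.

It remains to choose $a$. For $a=(\delta w^{1/(2d)})^{1/m}$ we have
$$(a^{2\kappa}w/\delta^2)^{\rho_0/2}=wa^{-d}=y^{\lambda\rho/2},$$
so the second bound of Lemma A.4 gives $\Gamma(\mathcal H_\delta)\le C\Omega(n'\delta^2,y^{\lambda\rho/2})$. For $a=\delta^{2/(2m-1)}$ we have $a^{2\kappa}w/\delta^2=wa^{-d}=y$, so the first bound gives $\Gamma(\mathcal H_\delta)\le C(n'\delta^2y)^{1/2}$. □

### A.3 Dependent data

Let $g_h(W)=l(\theta^*+h,W)-l(\theta^*,W)$. This is a $C$-Lipschitz function of $h(Z)$ for the criterion (5), and also for (4) under A.3. Put
$$V(\delta)=\begin{cases}\delta^{-\rho}+\delta^{-2/(\lambda\xi)},&\lambda\xi\rho\ne2,\\ \delta^{-\rho}\log^2(e/\delta),&\lambda\xi\rho=2.\end{cases}$$

**Lemma A.6.** *For $0<\delta\le1$,*
$$E\sup_{h\in\mathcal H_\delta}\Big|\sum_{t=1}^n[g_h(W_t)-Eg_h(W_t)]\Big|\le C\,\Omega\big(n\delta^2,V(\delta)\big).$$

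**Proof.** The right side is a sum of positive powers of $n$. Splitting the sample according to the binary expansion of $n$, we may therefore assume that $n$ is a power of two. Below, $T$ and $K$ also range over powers of two.

Let $\Psi_T$ be the left side when the sample is replaced by $n/T$ independent copies of $(W_1,\dots,W_T)$. We must bound $\Psi_n$. By (8) and Lemma A.5 with $J=w=1$, we have $\Psi_1\le C\Omega(n\delta^2,\delta^{-\rho})$.

To compare $\Psi_{2T}$ with $\Psi_T$, let $W^-=(W_{1-T},\dots,W_0)$. Apply (T3) to the sequences
$$(W_1,\dots,W_T,W^-)\qquad\text{and}\qquad(W_1',\dots,W_T',W^-),$$
where the primed block is a copy of $(W_1,\dots,W_T)$ independent of $W^-$. The last coordinates have the same law, so they agree almost surely under the coupling. Let $\Lambda$ be the last $t$ with $W_t\ne W_t'$, or zero if there is none. Then $P(\Lambda\ge j)\le\beta(j)$.

Take $n'=n/(2T)$ independent copies of this coupling. The unprimed variables form a sample for $\Psi_{2T}$, and substituting the primed blocks gives a sample for $\Psi_T$. The difference between the two sums is a sum of $n'$ independent copies of the mean zero variable
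$$\sum_{t=1}^T[g_h(W_t)-g_h(W_t')]=\sum_{K\le T}1\{K\le\Lambda<2K\}\sum_{t\le\min(2K,T)}[g_h(W_t)-g_h(W_t')].$$
Center each term on the right. The term indexed by $K$ is a cluster sum with $J\le4K$ and $w=\min(1,\beta_0K^{-\xi})$. By (8) and Lemma A.5,
$$\Psi_{2T}-\Psi_T\le C\sum_{K\le T}K\,\Omega(n\delta^2/T,N_K),\qquad N_K=\min\{K^{-\xi}\delta^{-2/\lambda},\ K^{-\lambda\xi\rho/2}\delta^{-\rho}\}.$$
The sum over $T\ge K$ is geometric, and $\Omega$ is homogeneous of degree one. Hence
$$\Psi_n\le\Psi_1+C\sum_K\Omega(n\delta^2,KN_K).$$

Put $K_*=\delta^{-2/(\lambda\xi)}$. For $K>K_*$ we have $KN_K\le K_*(K/K_*)^{1-\xi}$, which decreases geometrically because $\xi>1$. For $K\le K_*$ we have $KN_K\le K^{1-\lambda\xi\rho/2}\delta^{-\rho}$. This bound moves geometrically from $\delta^{-\rho}$ at $K=1$ to $K_*$ at $K=K_*$, unless $\lambda\xi\rho=2$. In that case it is constant over at most $C\log(e/\delta)$ terms. Summing proves the lemma. □

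**Proof of Propositions 1 and 2:** By Lemma A.3(c), choose $\theta^*\in\Theta_n$ with $b^*=b_0$ and $\|\theta^*-\theta_0\|\le C\delta_n$, where $\delta_n=\delta_n(\lambda)$. For $\theta\in\Theta_n$,
$$c\|\theta-\theta_0\|^2\le E[l(\theta_0,W_t)-l(\theta,W_t)]\le C\|\theta-\theta_0\|^2.$$
For the mean, the middle term equals $\|\theta-\theta_0\|^2/2$. For the median, the bounds follow from A.3', the boundedness of $\theta-\theta_0$, and the identity
$$E\big[|e_t-v|-|e_t|\ \big|\ Z_t\big]=2\int_0^v\big(P[e_t\le z|Z_t]-\tfrac12\big)\,dz.$$

Let $\hat h=\hat\theta_n-\theta^*$. Since $L_n(\hat\theta_n)\ge L_n(\theta^*)-1/n$, these bounds imply
$$c\|\hat h\|^2\le|\nu_n(\hat h)|+C\delta_n^2,\qquad\text{where }\nu_n(h)=n^{-1}\sum_t[g_h(W_t)-Eg_h(W_t)].$$

We may assume $\delta_n<1$. The definition of $\delta_n$ gives $V(\delta_n)\le Cn\delta_n^2$. Also $V(x\delta_n)\le x^{-c}V(\delta_n)$ for $1\le x\le1/\delta_n$. Since $2\vartheta<1$, Lemma A.6 gives an $\epsilon\in(0,1)$ such that
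$$E\sup_{\mathcal H_{\min(x\delta_n,1)}}|\nu_n|\le Cx^{1-\epsilon}\delta_n^2\qquad\text{for all }x\ge1.$$
For all $x$ above a fixed constant, Markov's inequality now yields
$$P\big(M_0x\delta_n<\|\hat h\|\le2M_0x\delta_n\big)\le Cx^{-1-\epsilon}.$$
Multiplying by $2M_0x\delta_n$ and summing over dyadic $x$ gives $E\|\hat h\|\le C\delta_n$. The triangle inequality completes the proof. □

**Proof of Proposition 4:** For $\lambda=1$, the preceding proof uses only three properties of the sieve: boundedness, the entropy bound $C\epsilon^{-\rho}$ for every $Q$, and the approximation bound $Cr_n^{-m/d}$. Here $1/2+\gamma_k=m/d$, so Lemmas A.1 and A.2 supply the last two. □

### A.4 Lower bounds

**Proof of Proposition 3:** We first construct the errors. Let $U$ be uniform on $[-1,1]$ and $F(z)=1+\frac32z^2-\frac52z^4$. Then $F(\pm1)=0$, $F(0)=EF(U)=1$, and $|F'|\le7$ on $[-1,1]$. For $|v|\le1/14$, the map $z\mapsto z+vF(z)$ is an increasing bijection of $[-1,1]$. Thus $U+vF(U)$ has mean and median $v$. Its density $f_v$ satisfies
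$$2/3\le2f_v\le2,\qquad|2f_v-1|\le14|v|,\qquad\mathrm{KL}(f_v,f_0)\le196v^2.\tag{9}$$
If $Y_t$ has density $f_{\eta(Z_t)}$ given $Z_t$, then A.3 and A.3' both hold.

Fix a smooth nonzero $\zeta$ supported in $(-1,1)^d$, with $|\zeta|\le1$. Below, $c_1>0$ is a sufficiently small constant. To verify (2) we use the interpolation inequality
$$\|g\|_{W_1^s}\le C\big(h^{j-s}\|g\|_{W_1^j}+h^{j+1-s}\|g\|_{W_1^{j+1}}\big),\qquad j=\lfloor s\rfloor,\quad0<h\le1.\tag{10}$$

*(i)* Let $h=n^{-1/(2m+d)}$. Place $N\asymp h^{-d}$ disjoint cubes of side $2h$ in $\mathcal X$, with centers $x_i$. For $\iota\in\{0,1\}^N$ put
$$\eta_\iota(x)=c_1h^m\sum_i\iota_i\,\zeta\big((x-x_i)/h\big).$$
Its $W_2^\nu$ norm is at most $Cc_1h^{m-\nu}$ for each fixed $\nu\ge0$. The function $R_u\eta_\iota$ is supported in $[-\sqrt d,\sqrt d]$. So for an integer $j\ge(d-1)/2$, Plancherel's theorem in polar coordinates gives
$$\operatorname{Ave}_u\|R_u\eta_\iota\|_{W_1^j}\le C\big(\operatorname{Ave}_u\|\partial^jR_u\eta_\iota\|_2^2\big)^{1/2}\le C\|\eta_\iota\|_{W_2^{j-(d-1)/2}}\le Cc_1h^{s-j}.$$
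Since $m\ge1$, we have $\lfloor s\rfloor\ge(d-1)/2$, and (10) shows that $\eta_\iota\in D^m$.

At each date draw $X_t$, independently of the past, with i.i.d. coordinates uniform on $[-1,1]$. Then draw $Y_t$ from $f_{\eta_\iota(Z_t)}$. The process $W_t$ is a Markov chain. Let $J=\max(p_2,q_2)+1$. By (9), from any starting point the law of $W_J$ has a density between $2^{-J}$ and $2^J$ relative to the uniform law. By Doeblin's theorem there is a stationary version with the same density bounds and with $\beta(j)\le(1-2^{-J})^{\lfloor j/J\rfloor}$. This process belongs to $\mathcal P_*$.

By the chain rule and (9), the Kullback–Leibler divergence of its sample from the sample with $\iota=0$ is at most
$$J\log2+196\,nc_1^2h^{2m}\le C+Cc_1^2N.$$
The Varshamov–Gilbert lemma supplies at least $2^{N/8}$ vectors $\iota$, including zero, at mutual Hamming distance at least $N/8$. The corresponding functions are $cc_1h^m$ apart in $L_2(dx)$. Fano's inequality (Tsybakov (2009), Theorem 2.5) and the lower bound on the density give (i).

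*(ii)* Let $\lambda\in\{1,\lambda_*\}$, $T=n^{1/(1+\lambda\xi)}$ and $w=T^{-\xi}$. Put $h=1/2$ if $\lambda=1$, and $h=w^{1/d}$ if $\lambda=\lambda_*$. For large $n$ we have $w,h\le1/2$. Since $\lambda_*=1+2\kappa/d$, in both cases
$$h^{2\kappa}w\asymp w^\lambda=T/n.$$

We compare $\eta=0$ with $\eta_1(x)=c_1h^\kappa\zeta(x/h)$. We have $R_u\eta_1(\tau)=c_1h^{s-1}(R_u\zeta)(\tau/h)$, so $\|R_u\eta_1\|_{W_1^j}\le Cc_1h^{s-j}$. By (10), $\eta_1\in D^m$.

Let $G=[-h,h]^d$. Define a law $\pi$ for $(X,Y)$ as follows. The variable $X$ is uniform on $G$ with probability $w$, and uniform on $\mathcal X\setminus G$ otherwise. Given $X$, the variable $Y$ has density $f_{\eta(X)}$. When $\lambda=\lambda_*$, $X$ is uniform on $\mathcal X$. Let $\pi_1$ and $\pi_0$ be $\pi$ conditioned on $X\in G$ and on $X\notin G$.

Define a Markov chain $W_t$. If $X_t\in G$, repeat $W_t$ with probability $1-1/T$. In all other cases, draw $W_{t+1}$ afresh from $\epsilon\pi_1+(1-\epsilon)\pi_0$, where
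$$\epsilon=\frac{w/T}{1-w+w/T}\le\frac{2w}T.$$
The law $\pi$ is stationary, and we start the chain from it.

The indicator $1\{X_t\in G\}$ is a two-state chain with second eigenvalue $(1-\epsilon)(1-1/T)$. From a start outside $G$, the law of $W_j$ is a mixture of $\pi_0$ and $\pi_1$ within $we^{-j/T}$ of $\pi$ in total variation. From the initial law $\pi_1$ the distance is at most $e^{-j/T}$. A fixed start inside $G$ differs from the latter only if there has been no fresh draw, which has probability at most $e^{-j/T}$. Therefore
$$\beta(j)\le3we^{-j/T}=3T^{-\xi}e^{-j/T}\le C_\xi j^{-\xi}.$$
Both processes belong to $\mathcal P$, and to $\mathcal P_*$ when $\lambda=\lambda_*$.

The regressors and the times of fresh draws have the same law under the two hypotheses. Only draws in $G$ carry information, and their expected number is at most $w+n\epsilon$. By (9), the divergence between the two samples is at most
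$$196c_1^2h^{2\kappa}(w+2nw/T)\le Cc_1^2.$$
On the other hand, $\|\eta_1\|^2\asymp c_1^2T/n=c_1^2n^{-\lambda\xi/(1+\lambda\xi)}$. Le Cam's two-point bound (Tsybakov (2009), Theorem 2.2) gives (ii). □
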